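# MARKOVIAN DECISION PROCESSES WITH BETA–BERNOULLI REWARDS: AN ADDITIVE APPROXIMATION SCHEME WHOSE EXPONENT IS NEARLY OPTIMAL UNDER ETH

Claude

*Autonomous unpublished manuscript*

## TABLE OF CONTENTS

I. Introduction and Review of Literature
II. A Markovian Decision Process with Uncertain Bernoulli Rewards
III. Bounds Obtained by Recording Few Reward Distributions
IV. Calculation of the Value for an Arbitrary Discount Factor
V. Limits on the Calculation of the Value
VI. Literature Cited

## I. INTRODUCTION AND REVIEW OF LITERATURE

Suppose that a decision maker steers a system among finitely many states, with known transition probabilities, and collects one of two possible rewards at every transition. There are $L$ reward distributions, one for each transition and alternative. Their success probabilities are unknown and have independent beta prior distributions. Each reward is therefore both income and evidence, and the best strategy may depend on all $L$ posterior distributions at once. The problem is to calculate the largest expected discounted reward, $v$.

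Two numbers set the scale of this problem. One is the effective horizon $H=1/(1-\beta)$, where $\beta$ is the discount factor. The other, $\delta$, is the largest ratio of the spread of a reward to the weight of its prior, the weight being the sum of the two beta parameters.

Howard (12) solved the problem with known rewards, which will be called an ordinary problem. Martin (18) treated uncertain transition probabilities, and van Hee (10) gave bounds and successive approximations for general Bayesian control. The present model is that of Wolf (19). His Theorems 5.2 and 5.5 place $v$ between the values of two ordinary problems, one with the expected rewards and one with a bonus added. His Theorem 5.7 narrows the interval by using these as terminal values of an $n$-step recursion, and gives a test for the best first alternative. The guaranteed contraction is $\beta^n$, while the recursion may visit $\binom{n+2L}{n}$ posterior vectors. To be sure of halving the interval in this way one needs $n$ of order $H$, and so work exponential in the smaller of $H$ and $L$.

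Smaller bonuses were found later for uncertain transitions. Kolter and Ng (15) use a bonus of order $H^2$ divided by the prior weight. Araya-López, Thomas and Buffet (1) add about $H$ favorable observations to the prior; applied to rewards, this gives an interval of width $O(\delta H^2)$. Their strategies are nearly optimal at all but a limited number of transitions, but their bounds at the given prior cannot be tightened at will. Sparse sampling, due to Kearns, Mansour and Ng (13), reaches any accuracy at a cost exponential in the horizon. Arumugam and Singh (2) reduce the work by aggregating posterior distributions.

More is known when the system is a bandit. Gittins (6) solved that case exactly, and Gittins and Wang (7) estimated the amount by which the index exceeds the expected reward. Duff and Barto (5) used such indices as an approximation in general chains. Guha and Munagala (8) obtained constant-factor approximations for bandits with switching costs and other side constraints.

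An elementary estimate, recalled in Chapter II, shows that learning adds at most $\frac12\delta H^{3/2}$ to the value. This paper shows that $v$ can be located within any fixed fraction of that quantity in polynomial time. For rational data and $0<\varepsilon\le\frac12$, upper and lower bounds differing by at most $\varepsilon\delta H^{3/2}$ can be calculated in time

$$(L/\varepsilon)^{O(\varepsilon^{-2}\log^3(1/\varepsilon))}$$

multiplied by a fixed polynomial in the length of the input. No restriction is placed on the chain, the discount factor or the beta parameters. To the writer's knowledge, no earlier method attains this accuracy in polynomial time for every fixed $\varepsilon$. Under the Exponential Time Hypothesis (ETH), the exponent $\varepsilon^{-2}$ is necessary for every algorithm, up to logarithmic factors.

The guarantee is additive. The unit $\delta H^{3/2}$ is the true worst-case order of the gain from learning when the prior weights are of order $H$ or more. For much lighter priors it can overstate that gain, and $\varepsilon$ must then be taken correspondingly small.

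Chapter II describes the model. Chapter III shows that a strategy which records observations from only $O(\varepsilon^{-2}\log^3(1/\varepsilon))$ reward distributions, chosen as the process unfolds, loses at most $\varepsilon\delta H^{3/2}$. It also gives explicit bounds and a test for the first alternative. Chapter IV removes the dependence of the size of the calculation on $H$. Chapter V proves the lower bounds.

## II. A MARKOVIAN DECISION PROCESS WITH UNCERTAIN BERNOULLI REWARDS

### A. The Model

The states are $i=1,\dots,N$, the alternatives in state $i$ are $k=1,\dots,K_i$, and $0<\beta<1$. Write $a=(i,j,k)$ for a transition from $i$ to $j$ under alternative $k$, and $p_a$ for its probability. There are $L=N\sum_iK_i$ such indices.

Transition $a$ pays $r_a+\Delta_aX$, where $\Delta_a\ge0$ and $X$ is a fresh Bernoulli variable with parameter $\theta_a$. A known reward has $\Delta_a=0$. The $\theta_a$ are independent, and $\theta_a$ has the beta distribution with parameters $s_a$ and $t_a-s_a$, where $0<s_a<t_a$. Let $\psi^0$ be the vector of the pairs $(s_a,t_a)$, and put

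$$H=\frac1{1-\beta},\qquad \delta_a=\frac{\Delta_a}{t_a},\qquad \delta=\max_a\delta_a .$$

These symbols always refer to $\psi^0$.

An observation $x\in\{0,1\}$ at $a$ changes a parameter vector $\psi$ to $T_a(x,\psi)$ by adding $(x,1)$ to its component $a$. Let $\mu_a(\psi)$ be the mean of $\theta_a$ under $\psi$, and define

$$E_a(\psi)=r_a+\Delta_a\mu_a(\psi),$$

$$P_aF(\psi)=\mu_a(\psi)F(T_a(1,\psi))+(1-\mu_a(\psi))F(T_a(0,\psi)).$$

The optimal value is the bounded solution of

$$v_i(\psi)=\max_kv_i^k(\psi),\qquad v_i^k(\psi)=\sum_jp_a\left[E_a(\psi)+\beta P_av_j(\psi)\right],\tag{2.1}$$

which is Wolf's equation (4.10). In every such sum $a=(i,j,k)$.

The ordinary problem with reward vector $A$ has the value

$$u_i(A)=\max_k\sum_jp_a\left[A_a+\beta u_j(A)\right].$$

It is increasing in $A$, and

$$u_i(A+A')\le u_i(A)+H\max_aA'_a .\tag{2.2}$$

Expectation is written $\mathbb E$. The letter $C$ stands for absolute constants, which may differ from place to place.

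### B. A Preliminary Bound

In the next lemma the first inequality is Wolf's Theorem 5.2. The second is an estimate of the kind known for bandit indices (7).

**Lemma 2.1.** Let $d_a=\delta_a\sqrt H/2$. If $\psi$ is obtained from $\psi^0$ by any number of observations, then

$$u_i(E(\psi))\le v_i(\psi)\le u_i(E(\psi)+d).$$

**Proof.** A strategy which ignores the rewards can attain $u_i(E(\psi))$.

Now fix any strategy started at $\psi$. Let $Z_a$ be the current posterior mean of $\theta_a$ less $\mu_a(\psi)$, and put $\Phi=\sqrt H\sum_a\Delta_at_aZ_a^2$. A transition $a$ changes only $Z_a$, by an increment with mean zero and variance at most $1/(4t_a^2)$. It thus raises $\Phi$ by at most $d_a/2$ in expectation. The inequality between the arithmetic and geometric means gives $\Delta_aZ_a\le d_a/2+\Phi/H$.

Writing $\Phi^+$ for the value after transition $a$, we obtain

$$\Delta_aZ_a+\beta\,\mathbb E\Phi^+\le d_a+\Phi .$$

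Discount, sum and take expectations. Since $\Phi$ is bounded and starts at zero, the strategy earns no more than its sequence of transitions would earn with the known rewards $E(\psi)+d$. That amount is at most $u_i(E(\psi)+d)$. Q.E.D.

## III. BOUNDS OBTAINED BY RECORDING FEW REWARD DISTRIBUTIONS

### A. A Restricted Recursion

Fix integers $n\ge1$ and $m\ge0$. After each of the first $n$ transitions, and before looking at its reward, the decision maker decides whether to record the reward. An unrecorded reward is collected but never examined. At most $m$ different indices may ever be recorded.

Let $\Psi_m$ be the set of vectors obtainable from $\psi^0$ by observations on at most $m$ indices. Given bonus vectors $c$ and $c'$, define for $\psi\in\Psi_m$

$$\begin{aligned}
w_i(0,\psi)&=u_i(E(\psi)+c'),\qquad w_i(h,\psi)=\max_kw_i^k(h,\psi)\quad(h\ge1),\\
w_i^k(h,\psi)&=\sum_jp_a\Big[E_a(\psi)+c_a+\beta\max\{w_j(h-1,\psi),\ P_aw_j(h-1,\psi)\}\Big].
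\end{aligned}\tag{3.1}$$

The second entry of the inner maximum is omitted when recording at $a$ would lead outside $\Psi_m$.

Put

$$B=\Big\lfloor\frac n{m+1}\Big\rfloor,\quad \Lambda=\ln\Big(2+\frac{2H}B\Big),\quad \chi=\max\{\sqrt{5B\Lambda},\,4\Lambda\},\quad b_a=\delta_a\chi ,\tag{3.2}$$

with $\chi=0$ when $B=0$. Denote by $\underline w$ the solution of (3.1) for $c=c'=0$. Denote by $\overline w$ the solution for $c=b$ and $c'=b+d$.

### B. An Urn with Fictitious Observations

A restricted decision maker can imitate an unrestricted one by inventing the first $B$ observations at every index. Within $n$ transitions at most $m$ indices occur more than $B$ times, so only these need to be recorded. The difficulty is that later observations must be consistent with the invented ones. This will be arranged with a four-color Pólya urn, using the classical connection between such urns and the Dirichlet distribution (4).

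Fix an index and omit its subscript. An urn state is $\omega=(x,y,x',y')$, initially zero. Here $x,y$ count recorded successes and failures, and $x',y'$ count fictitious ones. Put

$$f=x'+y',\qquad M=\frac{s+x}{t+x+y},\qquad M^*=\frac{s+x+x'}{t+x+y+f},\qquad Z=M^*-M .$$

A move from $\omega$ to $\omega^+$ adds one to a single count, by the following rule.

- If $f<B$, the count is $x'$ with probability $M^*$ and $y'$ otherwise.
- If $f\ge B$, the count is $x,y,x'$ or $y'$ with probabilities proportional to $s+x,\ t-s+y,\ x',\ y'$.

Three properties follow directly.

(a) The total $x+x'$ increases with probability $M^*$. Otherwise $y+y'$ increases.

(b) Given that a recorded count increases, it is $x$ with probability $M$.

(c) No recorded count increases in the first $B$ moves.

**Lemma 3.1.** There are a function $\Phi\ge0$ on the reachable urn states and a constant $g\ge0$ such that $\Phi(0)=0$ and

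$$\mathbb E\Phi(\omega^+)\le\Phi(\omega)+g,\qquad \Delta Z(\omega)+g\le b+\Phi(\omega)/H .\tag{3.3}$$

**Proof.** If $B=0$, then $Z=0$ throughout, and we take $\Phi=g=0$. Assume $B\ge1$. Let $0<\eta\le\frac12$, to be chosen at the end, and put

$$\lambda=\eta t,\qquad G_f=\exp\{\eta^2B+\eta^2(B-f)/8\}\quad(0\le f\le B).$$

For $f\ge B$, let $(Y_1,\dots,Y_4)$ have the Dirichlet distribution with parameters $(s+x,\ t-s+y,\ x',\ y')$. A coordinate with parameter zero is identically zero. Put

$$\xi=Y_1+Y_3-\frac{Y_1}{Y_1+Y_2},$$

so that $\mathbb E\xi=Z$. Define

$$\Theta(\omega)=\begin{cases}G_f(\cosh\lambda Z-1)+G_Bf/B,& f<B,\\ \mathbb E\cosh\lambda\xi-1,& f\ge B.\end{cases}\tag{3.4}$$

Then $\Theta(0)=0$. Since $G_f\ge1$, and by Jensen's inequality in the second case,

$$\Theta\ge\cosh\lambda Z-1 .\tag{3.5}$$

It will be shown that

$$\mathbb E\Theta(\omega^+)\le\Theta(\omega)+\rho,\qquad \rho=B^{-1}e^{5\eta^2B/4}.\tag{3.6}$$

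*States with $f\ge B$.* A Dirichlet distribution is the mixture of its posteriors after one draw, and the mixing probabilities are those of the urn. Hence $\mathbb E\Theta(\omega^+)=\Theta(\omega)$.

*The value after exactly $B$ moves.* Here $x=y=0$ and $x'+y'=B$. Write $Y_l=\Gamma_l/\Gamma$, where the $\Gamma_l$ are independent gamma variables with unit scale and shapes $s,t-s,x',y'$. Their sum $\Gamma$ is independent of $Y$ and has mean $t+B$. The ratio $\theta=\Gamma_1/(\Gamma_1+\Gamma_2)$ has the prior beta distribution and is independent of $(\Gamma_3,\Gamma_4)$. Moreover

$$\Gamma\xi=(1-\theta)\Gamma_3-\theta\Gamma_4 .$$

Let $\nu=\pm\lambda/(t+B)$, so that $|\nu|\le\frac12$. Apply Jensen's inequality conditionally on $Y$, and then the inequality $-\ln(1-z)\le z+z^2$ for $|z|\le\frac12$. This gives

$$\mathbb Ee^{\pm\lambda\xi}\le\mathbb Ee^{\nu\Gamma\xi}
=\mathbb E\big[(1-\nu(1-\theta))^{-x'}(1+\nu\theta)^{-y'}\big]
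\le\mathbb Ee^{\nu(x'-B\theta)+\nu^2B}.$$

Hoeffding's lemma (11) states that $\mathbb Ee^{zU}\le e^{z^2l^2/8}$ when $U$ has mean zero and lies in an interval of length $l$. The variable $\theta$ is the limit of its martingale of posterior means, whose increments lie in intervals of lengths $1/(t+1),1/(t+2),\dots$. The squares of these lengths sum to at most $1/t$. Therefore $\mathbb Ee^{z(\theta-s/t)}\le e^{z^2/(8t)}$; a sharper form is in (17). Since $Z=(x'-Bs/t)/(t+B)$,

$$\mathbb Ee^{\pm\lambda\xi}\le\exp\Big\{\pm\lambda Z+\nu^2B\Big(1+\frac B{8t}\Big)\Big\}\le G_Be^{\pm\lambda Z}.$$

Thus $\Theta\le G_B\cosh\lambda Z-1$ at these states. In particular $\Theta$ is at most the first expression in (3.4) evaluated at $f=B$.

*States with $f<B$.* The increment of $Z$ has mean zero and lies in an interval of length at most $1/t$. Hence $\mathbb E\cosh\lambda Z^+\le e^{\eta^2/8}\cosh\lambda Z$. Using the preceding paragraph when $f+1=B$, we obtain

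$$\mathbb E\Theta(\omega^+)-\Theta(\omega)\le G_f-G_{f+1}+\frac{G_B}B\le\frac{G_0}B\Big(1+\frac{\eta^2B}8\Big)\le\rho .$$

This proves (3.6).

Now define

$$\Phi=\frac{\Delta H}{\lambda(1+H\rho)}\,\Theta,\qquad g=\frac{\Delta H\rho}{\lambda(1+H\rho)} .$$

The first inequality in (3.3) follows from (3.6). For the second, put $A=2(1+H\rho)$. By (3.5), $e^{\lambda Z}\le2(\Theta+1)$. The inequality $\ln z\le z-1$ then gives

$$\lambda Z\le\ln A+\frac{e^{\lambda Z}}A-1\le\ln A+\frac{\Theta-H\rho}{1+H\rho}.$$

Since $\ln A\le\Lambda+5\eta^2B/4$,

$$\Delta Z+g\le\frac\Delta t\Big(\frac\Lambda\eta+\frac{5\eta B}4\Big)+\frac\Phi H .$$

Take $\eta=\min\{\frac12,\sqrt{4\Lambda/(5B)}\}$. If the second entry is the minimum, the expression in parentheses equals $\sqrt{5B\Lambda}$. Otherwise $B<16\Lambda/5$, and the expression is $2\Lambda+5B/8<4\Lambda$. Q.E.D.

### C. Upper and Lower Bounds for the Value

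**Theorem 3.2.** For all integers $n\ge1$ and $m\ge0$, and every state $i$,

$$\underline w_i(n,\psi^0)\le v_i(\psi^0)\le\overline w_i(n,\psi^0)\le\underline w_i(n,\psi^0)+\delta H\Big(\chi+\frac{\beta^n\sqrt H}2\Big).\tag{3.7}$$

The same inequalities hold with a superscript $k$ on $\underline w$, $v$ and $\overline w$.

**Proof.** Consider the strategy which makes the maximizing choices in the recursion for $\underline w$ during $n$ transitions, and then follows an optimal policy of the terminal ordinary problem. Each decision to record precedes the observation, and unrecorded rewards influence nothing. Given the recorded history, the $\theta_a$ therefore have the independent beta distributions described by the current $\psi$. The strategy earns exactly $\underline w_i(n,\psi^0)$, which proves the first inequality. The argument is unchanged if the first alternative is prescribed.

For the second inequality attach an urn to every index. Given the states of all urns, let $\psi$ be $\psi^0$ updated by the recorded counts. Let $\psi^*$ be $\psi^0$ updated by both recorded and fictitious counts. Let $\Phi=\sum_a\Phi_a$ be the sum of the functions of Lemma 3.1.

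By property (c), an urn with a recorded observation has moved at least $B+1$ times. Since $(m+1)(B+1)>n$, we have $\psi\in\Psi_m$ whenever the urns have made at most $n$ moves in all.

We prove by induction on $h$ that every configuration reachable in a total of $n-h$ moves satisfies

$$v_i(\psi^*)\le\overline w_i(h,\psi)+\Phi\qquad(i=1,\dots,N).\tag{3.8}$$

For $h=0$, (3.3) gives

$$E_a(\psi^*)=E_a(\psi)+\Delta_aZ_a\le E_a(\psi)+b_a+\Phi/H$$

for every $a$. Lemma 2.1 and (2.2) yield (3.8).

Let $h\ge1$, fix $a=(i,j,k)$, and move urn $a$ once. By property (a), the new value of $\psi^*$ is distributed as the Bayesian update of $\psi^*$ at $a$. The induction hypothesis and (3.3) give

$$P_av_j(\psi^*)\le\mathbb E\,\overline w_j(h-1,\psi^+)+\Phi+g_a .$$

By property (b), the expectation on the right is a convex combination of $\overline w_j(h-1,\psi)$ and $P_a\overline w_j(h-1,\psi)$. The latter has positive weight only when recording at $a$ is permitted. So the expectation is at most the inner maximum in (3.1). Also, by (3.3) and $\beta+1/H=1$,

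$$E_a(\psi^*)+\beta(\Phi+g_a)\le E_a(\psi)+b_a+\Phi .$$

Multiplying by $p_a$ and summing over $j$ gives $v_i^k(\psi^*)\le\overline w_i^k(h,\psi)+\Phi$. Maximizing over $k$ completes the induction. At $h=n$ we have $\psi^*=\psi=\psi^0$ and $\Phi=0$, which proves the second inequality.

Finally, (2.2) gives $\overline w-\underline w\le\delta H(\chi+\sqrt H/2)$ at $h=0$. Each step of (3.1) multiplies such a bound by $\beta$ and adds $\delta\chi$. Since $1+\beta H=H$, the third inequality follows. Q.E.D.

**Corollary 3.3.** There is an absolute constant $C_0$ with the following property. For $0<\varepsilon\le\frac12$ let

$$\ell=\lceil\log_2(1/\varepsilon)\rceil,\qquad n=\lceil H\ell\rceil,\qquad m=\lceil C_0\ell^3/\varepsilon^2\rceil .\tag{3.9}$$

Then the bounds $\underline w$ and $\overline w$ in (3.7) differ by at most $\varepsilon\delta H^{3/2}$. In particular, some strategy which records at most $m$ reward distributions is within $\varepsilon\delta H^{3/2}$ of optimal.

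The bounds and the strategy can be found from at most $(1+L(n+1)^2)^m$ parameter vectors. Each vector requires two ordinary problems and $O(nL)$ arithmetic operations.

**Proof.** We have $\beta^n\le e^{-\ell}\le\varepsilon$, so it suffices to show that $\chi\le\varepsilon\sqrt H/2$. This is clear if $B=0$. Otherwise $H/(2m+2)\le B\le2H\ell/m$, and so $\ln2\le\Lambda\le\ln(4m+6)$. Hence

$$\chi\le4\Lambda\sqrt B\le\frac{4\sqrt2\,\ln(4m+6)}{\ell\sqrt{C_0}}\ \varepsilon\sqrt H .$$

Since $\ln(4m+6)\le C(\ell+\ln C_0)$, the fraction is at most $\frac12$ when $C_0$ is large.

Every vector reached by the recursion is described by at most $m$ indices, each with two counts between $0$ and $n$. This gives the number of vectors. Q.E.D.

The theorem also sharpens Wolf's test for the first alternative. If $\underline w_i^{k^*}(n,\psi^0)\ge\overline w_i^k(n,\psi^0)$ for all $k\ne k^*$, then $k^*$ is optimal. With the choices (3.9), this test is passed whenever $v_i^{k^*}(\psi^0)$ exceeds every other $v_i^k(\psi^0)$ by at least $2\varepsilon\delta H^{3/2}$.

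## IV. CALCULATION OF THE VALUE FOR AN ARBITRARY DISCOUNT FACTOR

The count in Corollary 3.3 contains a power of $H$, which may be exponential in the number of digits of $\beta$. To remove it, each posterior mean will be replaced by a random walk with few states.

### A. A Fine and a Coarse System

Suppose that every index $a$ carries a finite Markov chain with a fixed initial state, the chains being independent. After $q$ steps, chain $a$ displays a number $Z_a(q)$ determined by its state, with $Z_a(0)=0$. Transition $a$ pays $E_a(\psi^0)$ plus $\Delta_a$ times the number displayed. The decision maker may then advance chain $a$ by one step, provided that at most $m$ different chains are ever advanced. Call this infinite-horizon discounted problem a *system*.

Fix positive integers $J$ and $R$, and put $Q=JR^2$. Two systems will be compared. The subscript $a$ is omitted in their description.

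In the *fine* system, $Z(q)=M_{\min(q,Q)}-\mu$, where $\mu=s/t$ and $M_q$ is the posterior mean after $q$ observations. Denote its value by $v_i^F$. The strategy attaining $\underline w$ is available in this system when $Q\ge n$. Every strategy of this system is a recording strategy in the original process, with the same expected reward. Thus

$$\underline w_i(n,\psi^0)\le v_i^F\le v_i(\psi^0)\qquad(Q\ge n).\tag{4.1}$$

The beta-binomial variance formula gives

$$V(q):=\operatorname{Var}M_q=\frac{\mu(1-\mu)\,q}{(t+1)(t+q)} .$$

As a function of real $q\ge0$, this satisfies $0\le V'\le1/(4t^2)$.

In the *coarse* system the state of a chain is a pair of integers $(l,z)$ with $|z|\le l\le J$. It starts at $(0,0)$ and displays $zR/t$. When $l<J$, a step is *active* with probability $R^{-2}$ and otherwise changes nothing. An active step increases $l$ by one. It also changes $z$ by $+1$ or $-1$, each with probability $\pi_l/2$, where

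$$\pi_l=\frac{t^2}{R^2}\big[V((l+1)R^2)-V(lR^2)\big]\in[0,\tfrac14].$$

States with $l=J$ are absorbing. Denote the value of this system by $v_i^C$.

### B. Comparison of the Two Systems

The comparison uses the Skorokhod embedding, a standard means of bounding discretization errors in stopping problems; see Kifer (14).

Multiply the displayed numbers by $t/\sqrt Q$, and let $W$ be a standard Brownian motion. Either chain can be generated as follows. Independent coins, needed only for the coarse chain, decide whether a step is active and whether the displayed number changes. If it is to change, $W$ is run until it reaches one of the two possible new values. Each such step has mean zero, so the probabilities are correct.

The rescaled number displayed after $q$ steps is then $W(\tau_q)$, for stopping times $0=\tau_0\le\tau_1\le\cdots$. Put

$$\gamma(q)=t^2V(\min(q,Q))/Q .$$

This function takes values in $[0,\frac14]$ and has Lipschitz constant $1/(4Q)$.

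**Lemma 4.1.** For each of the two chains,

$$\mathbb E\sup_q|\tau_q-\gamma(q)|\le CJ^{-1/2},\qquad \mathbb E\sup_qW(\tau_q)^2\le1 .$$

**Proof.** In both cases $W(\tau_q)$ is a martingale with variance at most $\gamma(Q)\le\frac14$. Doob's inequality gives the second assertion.

For the first, recall two facts about the exit time of Brownian motion from an interval. Its mean is the variance of the displacement. Its second moment is at most $C$ times the fourth power of the length of the interval.

*The fine chain.* For $q<Q$, the conditional mean of $\tau_{q+1}-\tau_q$ is

$$c_q=\frac{t^2M_q(1-M_q)}{Q(t+q+1)^2},\qquad\text{with}\quad \mathbb Ec_q=\gamma(q+1)-\gamma(q).$$

The intervals have length at most $Q^{-1/2}$. By Doob's inequality, the partial sums of $\tau_{q+1}-\tau_q-c_q$ have expected maximum modulus at most $CQ^{-1/2}$.

The number $c_0$ is not random. Since $z(1-z)$ has Lipschitz constant one on $[0,1]$, for $q\ge1$ we have

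$$\mathbb E|c_q-\mathbb Ec_q|\le\frac{t^2\sqrt{V(q)}}{Q(t+q)^2}\le\frac{t^{3/2}q^{1/2}}{2Q(t+q)^{5/2}}\le\frac1{2Q\sqrt q}.$$

These terms sum to at most $Q^{-1/2}$. As $Q\ge J$, the assertion follows.

*The coarse chain.* The Brownian durations of the $J$ active steps are independent. Their means are $\gamma((l+1)R^2)-\gamma(lR^2)$, and their second moments are at most $CJ^{-2}$. Let $\nu_q$ count the successes among the first $q$ coins of probability $R^{-2}$, these coins being tossed even after absorption. Doob's inequality gives

$$\mathbb E\sup_q|\tau_q-\gamma(R^2\nu_q)|\le CJ^{-1/2}.$$

Since $\nu_q$ is nondecreasing and $\gamma$ is constant beyond $Q$,

$$\sup_q|\gamma(R^2\nu_q)-\gamma(q)|\le\frac1{4Q}\max_{q\le Q}|R^2\nu_q-q| .$$

The martingale $R^2\nu_q-q$ has variance at most $R^2Q$ at $q=Q$. The right side therefore has expectation at most $R/(2\sqrt Q)=J^{-1/2}/2$. Q.E.D.

**Lemma 4.2.** For every state $i$,

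$$|v_i^F-v_i^C|\le Cm\delta H\sqrt Q\,J^{-1/12}.$$

**Proof.** Call either system the first and the other the second. It will be shown that a decision maker in the first can imitate an optimal strategy of the second, with at most the stated loss.

Allow him private randomness. After he has advanced a chain $q$ times, let him also see the coins used so far and its Brownian path $W$ on $[0,\tau_q]$. This does not raise the value of the first system, because the next step of each chain has its prescribed law given all this information.

*Construction for one index.* Let $D=J^{-1/3}$. Define a Brownian motion $\tilde W$ by using a private path on $[0,D]$ and putting

$$\tilde W(D+z)=\tilde W(D)+W(z)\qquad(z\ge0).$$

Let $\tilde\tau_q$ be the stopping times of the second chain, generated from $\tilde W$ with private coins. Let $q^*$ be the first $q$ with $\tilde\tau_q>D+\tau_q$, and put $\zeta=D+\tau_{q^*}$. Both are infinite if there is no such $q$.

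In the filtration of $\tilde W$ enlarged by all coins, the times $\tilde\tau_q$ and $D+\tau_q$ are stopping times, and hence so is $\zeta$. Let $W'$ agree with $\tilde W$ up to $\zeta$ and continue with fresh private Brownian increments. Then $W'$ is a Brownian motion independent of the coins. It generates an exact copy $W'(\tau'_q)$ of the second chain.

After $q$ advances the decision maker knows $\tilde W$ on $[0,D+\tau_q]$, and so he knows whether $q^*\le q$. If $q<q^*$, then $\tau'_q=\tilde\tau_q\le D+\tau_q$. If $q\ge q^*$, the rest of $W'$ is private. In both cases he knows the first $q$ steps of the copy.

*Accuracy of the copy.* Put $\mathcal E=\sup_q|W'(\tau'_q)-W(\tau_q)|$. Let $\mathcal G$ be the event that $\tau_q$ and $\tilde\tau_q$ are both within $D/2$ of $\gamma(q)$ for all $q$. By Lemma 4.1 and Markov's inequality, $\Pr(\mathcal G^c)\le CJ^{-1/6}$. The same lemma gives $\mathbb E\mathcal E^2\le4$. By the Cauchy–Schwarz inequality,

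$$\mathbb E[\mathcal E;\mathcal G^c]\le CJ^{-1/12}.$$

On $\mathcal G$ we have $q^*=\infty$, and

$$|W'(\tau'_q)-W(\tau_q)|\le|\tilde W(\tilde\tau_q)-\tilde W(D+\tau_q)|+|\tilde W(D)| .$$

Each term is an increment of $\tilde W$ over a subinterval of $[0,2]$ of length at most $2D$. Every such subinterval lies in one of $O(1/D)$ fixed intervals of length $4D$. The oscillation on each of these has fourth moment at most $CD^2$, so the largest oscillation has expectation at most $CD^{1/4}$. Altogether $\mathbb E\mathcal E\le CJ^{-1/12}$.

*The imitation.* Make this construction independently for all indices. Apply an optimal strategy of the second system to the copies, and advance an actual chain exactly when that strategy advances its copy. The simulated process has the law of the second system.

At a transition $a$, the actual and simulated rewards differ by at most $\delta\sqrt Q\,\mathcal E_a$. They are equal if chain $a$ has not yet been advanced. Whether chain $a$ is ever advanced is decided without using the randomness attached to $a$, so this event is independent of $\mathcal E_a$. The expected loss is therefore at most

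$$H\delta\sqrt Q\sum_a\Pr(a\text{ is ever advanced})\,\mathbb E\mathcal E_a\le CmH\delta\sqrt Q\,J^{-1/12}.$$

Q.E.D.

### C. The Calculation

**Theorem 4.3.** There is a deterministic algorithm with the following property. Given a process as in Chapter II, with rational data of total binary length $I$, and $0<\varepsilon\le\frac12$, it returns numbers satisfying

$$\underline v_i\le v_i(\psi^0)\le\overline v_i,\qquad \overline v_i-\underline v_i\le\varepsilon\delta H^{3/2}\qquad(i=1,\dots,N).$$

Its running time is

$$(L/\varepsilon)^{O(\varepsilon^{-2}\log^3(1/\varepsilon))}\,I^{O(1)},$$

with absolute implied constants.

**Proof.** We may suppose that $\varepsilon$ is a power of $\frac12$. Choose $\ell,n,m$ by (3.9). Put $J=\lceil C_1(m\ell/\varepsilon)^{12}\rceil$, where $C_1$ is a large absolute constant.

If $n\le J$, calculate $\underline w_i(n,\psi^0)$. By Corollary 3.3 this involves at most $(1+L(J+1)^2)^m$ vectors, and the result is within $\varepsilon\delta H^{3/2}$ of $v_i(\psi^0)$.

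If $n>J$, put $R=\lceil\sqrt{n/J}\rceil$, so that $n\le Q\le4n\le8H\ell$. Calculate $v_i^C$. For large $C_1$, Lemma 4.2 gives $|v_i^C-v_i^F|\le\varepsilon\delta H^{3/2}$. Together with (4.1) and Corollary 3.3, this yields

$$|v_i^C-v_i(\psi^0)|\le2\varepsilon\delta H^{3/2}.$$

A state of the coarse system consists of $i$, the indices already advanced, and their pairs $(l,z)$. There are at most $N(1+L(J+1)(2J+1))^m$ such states.

In either case the number required is the value of a finite discounted decision problem. It is the solution of the usual linear program, with one variable for each maximum in the optimality equations. This program has $(L/\varepsilon)^{O(m)}$ variables and constraints. Its coefficients are rational, of length polynomial in $I$ and $\log(1/\varepsilon)$. A polynomial-time method for linear programming therefore gives the stated running time.

Finally, subtract and add a rational number between $2\varepsilon\delta H^{3/2}$ and $4\varepsilon\delta H^{3/2}$. This gives bounds differing by at most $8\varepsilon\delta H^{3/2}$. Run the whole procedure with $\varepsilon/8$ in place of $\varepsilon$. Q.E.D.

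## V. LIMITS ON THE CALCULATION OF THE VALUE

### A. A Process Constructed from a Game

A *game* consists of finite sets $\mathcal X$, $\mathcal Y$, $\Sigma$ and a rational probability distribution on a finite list of tests. A test $e$ specifies $x\in\mathcal X$, $y\in\mathcal Y$, and a set of accepted pairs of labels in $\Sigma$ for $x$ and $y$. We require that $x$ be uniformly distributed, and write $\kappa=|\mathcal X|$. The value of the game, denoted by $\mathrm{val}$, is the largest probability of acceptance over all labelings of $\mathcal X$ and $\mathcal Y$.

Construct a decision process which runs in rounds of four transitions.

1. From an initial state $o$ the system moves to a state $y$, drawn from its marginal distribution.
2. The decision maker chooses a label $\sigma'$ for $y$. A test $e$ is drawn conditionally on $y$, and the system moves to $(e,\sigma')$.
3. He either passes and moves to an idle state, or chooses a label $\sigma$ for $x$ which $e$ accepts together with $\sigma'$, and moves to $(x,\sigma)$.
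4. The system returns to $o$.

The return from $(x,\sigma)$ pays $\pm\frac12$ and has its own beta prior, with both parameters equal to $t/2$. All other rewards are zero. Thus $\delta=1/t$ and $u_o(E(\psi^0))=0$. Profit can come only from learning, and learning is fastest when the same label is used each time $x$ appears.

**Theorem 5.1.** Let $B$ be any positive integer, and take $H=16\kappa B$ and $t\ge B$. Put $S=\delta H^{3/2}/\sqrt\kappa$. Then

$$v_o(\psi^0)\le\tfrac12\sqrt{\mathrm{val}}\;S .$$

If $\mathrm{val}=1$, then $v_o(\psi^0)\ge S/900$.

**Proof.** Fix a deterministic strategy and a history up to the start of round $r$. Let $z_{x,\sigma}$ be the current expected reward at $(x,\sigma)$, and put $U_x=\sum_\sigma z_{x,\sigma}^2$. In this round the strategy uses labels $\sigma'(y)$ and, on the event $F$ that it does not pass, labels $\sigma(e)$.

Following a device of Håstad (9), label each $x$ at random, choosing $\sigma$ with probability $z_{x,\sigma}^2/U_x$. Use any label if $U_x=0$. Together with the labels $\sigma'(y)$, this labeling shows that

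$$\mathbb E\big[1_F\,z_{x,\sigma(e)}^2/U_x\big]\le\mathrm{val},$$

where $0/0=0$. By the Cauchy–Schwarz inequality and the uniformity of $x$, the conditional expected reward of the round is at most

$$\Big(\frac{\mathrm{val}}\kappa\sum_{x,\sigma}z_{x,\sigma}^2\Big)^{1/2}.\tag{5.1}$$

Each earlier round raises the expectation of $\sum z_{x,\sigma}^2$ by at most $1/(4t^2)$. Jensen's inequality and $\sum_{h\ge0}\beta^h\sqrt h\le H^{3/2}$ now give

$$v_o(\psi^0)\le\frac1{2t}\sqrt{\frac{\mathrm{val}}\kappa}\sum_{r\ge1}\beta^{4r-1}\sqrt{r-1}\le\tfrac12\sqrt{\mathrm{val}}\;S .$$

Next suppose that $\mathrm{val}=1$, and always use a labeling which is accepted with probability one. For each $x$, take the uncertain reward at its first $B$ appearances. Let $X_B$ be the number of successes. At all later appearances take the reward if $X_B>B/2$, and otherwise pass.

The first $B$ rewards have mean zero. By symmetry, each later appearance earns on average

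$$\frac{\mathbb E|X_B-B/2|}{2(t+B)} .$$

Given $\theta$, the numerator is the Bernstein polynomial of a convex function symmetric about $\frac12$. It is therefore convex and symmetric in $\theta$, and is smallest at $\theta=\frac12$. There $X_B-B/2$ has second moment $B/4$ and fourth moment at most $3(B/4)^2$. Hölder's inequality bounds its mean modulus below by $\sqrt{B/12}$. Since $t\ge B$, each later appearance earns at least $\sqrt B/(14t)$ on average.

The rounds in which $x$ appears are independent of the rewards. If its $q$th appearance is in round $r_q$, then

$$\mathbb E\beta^{4r_q}=\phi^q,\qquad \phi=\frac{\beta^4}{\kappa(1-\beta^4)+\beta^4}.$$

From $1-\beta^4\le1/(4\kappa B)$ we obtain $1-\phi\le1/(3B)$, and hence $\phi^{B+1}\ge\frac13$. Thus $\sum_{q>B}\phi^q\ge B$. Summing over $x$ gives

$$v_o(\psi^0)\ge\frac{\kappa B^{3/2}}{14t}=\frac S{896}.$$

Q.E.D.

### B. Sharpness of the Bounds

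The first consequence needs no hypothesis from complexity theory.

**Corollary 5.2.** There are processes, with arbitrarily large $H$, for which

$$v_o(\psi^0)-u_o(E(\psi^0))\ge\delta H^{3/2}/900 .$$

For every $m\ge1$ there are processes, with arbitrarily large $H$, for which

$$v_o(\psi^0)-\underline w_o(n,\psi^0)\ge\frac{\delta H^{3/2}}{2\cdot10^6\sqrt m}\qquad\text{for all }n .$$

Hence the number $m$ in Corollary 3.3 cannot be of smaller order than $\varepsilon^{-2}$.

**Proof.** Use a game with one label in which every test accepts. The choice $\kappa=1$ gives the first statement.

For the second take $\kappa=10^6m$. Condition on the recorded history of the strategy attaining $\underline w$. At most $m$ of the expected rewards $z_x$ are nonzero, so a round earns at most

$$\frac1\kappa\sum_x|z_x|\le\Big(\frac m{\kappa^2}\sum_xz_x^2\Big)^{1/2}.$$

This is (5.1) with $m/\kappa$ in place of $\mathrm{val}$. The same summation gives $\underline w_o(n,\psi^0)\le S/2000$, whereas $v_o(\psi^0)\ge S/900$. The difference exceeds $S/2000$. Q.E.D.

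### C. A Lower Bound for All Algorithms

ETH asserts that satisfiability of 3-CNF formulas cannot be decided in time subexponential in the number of variables. Randomized Gap-ETH asserts the same, for randomized algorithms, of distinguishing satisfiable formulas from those in which some fixed positive fraction of the clauses must fail. Two published results will be used. In both, $\rho>0$ is any fixed constant.

**(M)** Manurangsi (16, Theorems 1 and 9). Consider label cover instances of size $I'$ on biregular bipartite graphs with $\kappa$ left vertices. Under randomized Gap-ETH, for no function $F$ can value $1$ be distinguished from value less than $\rho$ in time $F(\kappa)\,(I')^{o(\kappa)}$. These instances are games in the above sense, with a uniformly random edge as the test.

**(BKM)** Bafna, Karthik and Minzer (3). Consider constraint systems with $k$ variables, an alphabet $\Sigma$, and $O(k)$ constraints, each on two variables. Under ETH there is a constant $c$ such that no algorithm running in time $|\Sigma|^{k/\log^ck}$ distinguishes satisfiable systems from those in which every assignment satisfies at most a fraction $\rho$ of the constraints.

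**Theorem 5.3.** Consider algorithms which, given $\varepsilon$, a process of input length $I$ and a state $i$, return a number within $\varepsilon\delta H^{3/2}$ of $v_i(\psi^0)$.

(a) Under randomized Gap-ETH, no such algorithm runs in time $F(\varepsilon)\,I^{o(\varepsilon^{-2})}$, for any function $F$.

(b) Under ETH, there is a constant $c'$ such that no such deterministic algorithm runs in time $I^{O(\varepsilon^{-2}/\log^{c'}(1/\varepsilon))}$.

Both statements hold even when all priors are uniform and all rewards lie in $\{-\frac12,0,\frac12\}$.

**Proof.** Given a game, construct the process of Section A with $B=1$ and $t=2$. This takes polynomial time. By Theorem 5.1, its value is at least $S/900$ when $\mathrm{val}=1$, and at most $S/2000$ when $\mathrm{val}\le10^{-6}$. If $\varepsilon\le1/(4000\sqrt\kappa)$, the permitted error is at most $S/4000$, which is less than half the difference. The algorithm then distinguishes the two cases. Taking $\varepsilon$ of order $\kappa^{-1/2}$ and applying (M) proves (a).

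For (b), convert a constraint system from (BKM) into a game. Let $\mathcal Y$ be the set of variables which occur in a constraint. Let $\mathcal X$ contain one copy of each variable for every constraint in which it occurs, so that $\kappa=O(k)$. To draw a test, choose a constraint and an ordering of its two variables uniformly at random. Let $y$ be the first variable and $x$ a uniformly random copy of the second. Accept the pairs of labels which satisfy the constraint. Then $x$ is uniform on $\mathcal X$, and a satisfiable system gives $\mathrm{val}=1$.

Conversely, take an optimal labeling of the game. Independently for each variable, use either its label in $\mathcal Y$ or the label of a random copy, each with probability $\frac12$. This assignment satisfies an expected fraction at least $\mathrm{val}/4$ of the constraints. With $\rho=10^{-6}/4$, the negative instances therefore have $\mathrm{val}\le10^{-6}$.

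Take $\varepsilon$ to be a sufficiently small multiple of $k^{-1/2}$. For $|\Sigma|\ge2$ the process has length

$$I\le(k|\Sigma|)^{O(1)}\le|\Sigma|^{O(\log k)} .$$

An algorithm as in (b), with $c'=c+2$, would thus distinguish the two kinds of system in time $|\Sigma|^{O(k/\log^{c+1}k)}$. This contradicts (BKM). Q.E.D.

Under ETH, Theorems 4.3 and 5.3 determine the exponent of the running time as $\varepsilon^{-2}$, up to powers of $\log(1/\varepsilon)$. Whether any logarithmic factor is necessary remains open.

## VI. LITERATURE CITED

1. Araya-López, M., Thomas, V. and Buffet, O. Near-optimal BRL using optimistic local transitions. Proceedings of the 29th International Conference on Machine Learning. arXiv:1206.4613. 2012.

2. Arumugam, D. and Singh, S. Planning to the information horizon of BAMDPs via epistemic state abstraction. Advances in Neural Information Processing Systems 35. 2022.

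3. Bafna, M., Karthik C. S. and Minzer, D. Near optimal constant inapproximability under ETH for fundamental problems in parameterized complexity. Proceedings of the 57th ACM Symposium on Theory of Computing. 2025.

4. Blackwell, D. and MacQueen, J. B. Ferguson distributions via Pólya urn schemes. Annals of Statistics 1: 353-355. 1973.

5. Duff, M. O. and Barto, A. G. Local bandit approximation for optimal learning problems. Advances in Neural Information Processing Systems 9: 1019-1025. 1997.

6. Gittins, J. C. Bandit processes and dynamic allocation indices. Journal of the Royal Statistical Society, Series B 41: 148-177. 1979.

7. Gittins, J. and Wang, Y.-G. The learning component of dynamic allocation indices. Annals of Statistics 20: 1625-1636. 1992.

8. Guha, S. and Munagala, K. Approximation algorithms for Bayesian multi-armed bandit problems. arXiv:1306.3525. 2013.

9. Håstad, J. Some optimal inapproximability results. Journal of the ACM 48: 798-859. 2001.

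10. Hee, K. M. van. Bayesian control of Markov chains. Mathematical Centre Tracts 95. Amsterdam, Mathematisch Centrum. 1978.

11. Hoeffding, W. Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association 58: 13-30. 1963.

12. Howard, R. A. Dynamic programming and Markov processes. Cambridge, Massachusetts, M.I.T. Press. 1960.

13. Kearns, M., Mansour, Y. and Ng, A. Y. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. Machine Learning 49: 193-208. 2002.

14. Kifer, Y. Error estimates for binomial approximations of game options. Annals of Applied Probability 16: 984-1033. 2006.

15. Kolter, J. Z. and Ng, A. Y. Near-Bayesian exploration in polynomial time. Proceedings of the 26th International Conference on Machine Learning. 2009.

16. Manurangsi, P. Tight running time lower bounds for strong inapproximability of maximum k-coverage, unique set cover and related problems (via t-wise agreement testing theorem). Proceedings of the ACM-SIAM Symposium on Discrete Algorithms. 2020. Theorem numbers refer to arXiv:1910.11850.

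17. Marchal, O. and Arbel, J. On the sub-Gaussianity of the Beta and Dirichlet distributions. Electronic Communications in Probability 22, No. 54. 2017.

18. Martin, J. J. Bayesian decision problems and Markov chains. New York, John Wiley and Sons. 1967.

19. Wolf, F. K. Markovian decision processes with uncertain rewards. Ph.D. dissertation. Ames, Iowa, Iowa State University. 1970.
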